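# A Short Convergence Proof for the Extragradient Algorithm on Constant Curvature Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Lucambio Pérez and Németh proved that, on a finite-dimensional Hadamard manifold of constant curvature, their extragradient algorithm converges to a singularity of any continuous monotone vector field that has one. We give a short proof of this theorem under the same hypotheses. The projection step sends a point to the midpoint between itself and its mirror image. By the law of cosines, this step strictly reduces the distance to every singularity, and a compactness argument then gives convergence. The proof uses no convexity of half-spaces, projection theorem, comparison theorem or estimate of the decrease.

**Key words.** extragradient algorithm, Hadamard manifold, law of cosines, monotone vector field, reflection.

## 1. Introduction

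The extragradient method goes back to Korpelevich [8]. In the variants of Iusem and Svaiter [7] and of Solodov and Svaiter [10], a line search finds a hyperplane separating the current iterate from the solutions, and this is followed by a projection. Ferreira, Lucambio Pérez and Németh [6] adapted the scheme to Hadamard manifolds of constant curvature. Their main result, [6, Theorem 7.1], states that for a continuous monotone vector field with at least one singularity, the algorithm either stops at a singularity or converges to one. Tang and Huang [11] later treated pseudomonotone variational inequalities on the same manifolds. Batista, Bento and Ferreira [1] treated point-to-set fields, assuming that half-spaces are convex.

The proofs in [6] and [1] have a common plan. Convexity of half-spaces, the variational characterization of projections and a triangle comparison theorem are combined to obtain a quadratic decrease inequality. This inequality forces the projection steps to tend to zero. One then takes limits in the separation inequality, and distinguishes cases according to which factor of a product vanishes.

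Our proof replaces this plan by two observations.

First, a half-space that misses a point $p$ consists of the points that are at least as close to the mirror image of $p$ as to $p$. This identifies the projection of $p$, shows that it varies continuously, and shows that it is strictly closer than $p$ to every point of the half-space.

Second, these qualitative facts suffice. If the iterates had a nonsingular cluster point, one more step from that point would produce another cluster point, strictly closer to a given singularity. But all cluster points lie at the same distance from that singularity.

The ingredients have precedents. The description of a projection as a midpoint is classical, and Chami, Gu, Nguyen and Ré [4, Appendix C.2] use it for computations in the Poincaré ball. Formulas for the projection in the hyperboloid model appear in [6, Section 7.3] and [9, Appendix A]. Deducing convergence from continuity and strict descent is the principle behind Zangwill's convergence theorem [12] and the theory of paracontractions [5]. The separation property of the line search and the concluding Fejér argument are as in [6, 7, 10]. What we contribute is the combination, which removes the convex analysis and the quantitative estimates from the proof. No result of these papers is assumed.

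Section 2 fixes notation and records two consequences of the law of cosines. Section 3 describes the projection onto a half-space. Section 4 states the algorithm and proves its convergence, and Section 5 comments on the hypotheses.

## 2. Basic Concepts

*Throughout, $H$ is a finite-dimensional, complete, simply connected Riemannian manifold of constant curvature $-\kappa^2$, where $\kappa\geqslant 0$.* Thus $H$ is a Euclidean or a hyperbolic space, see [3, Chapter 8]. Its closed balls are compact. Each $\exp_o\colon T_oH\to H$ is a diffeomorphism with $d(o,\exp_o a)=\|a\|$, and both $\exp_o a$ and $\exp_o^{-1}y$ are jointly continuous in their arguments.

For $x=\exp_o a$ and $y=\exp_o b$, the *law of cosines* [2, Chapter I.2] reads

$$
\begin{aligned}
d^2(x,y)&=\|a\|^2+\|b\|^2-2\langle a,b\rangle &&\text{if }\kappa=0,\\
\cosh(\kappa\, d(x,y))&=\cosh(\kappa\|a\|)\cosh(\kappa\|b\|)-s(\|a\|)\,s(\|b\|)\,\langle a,b\rangle &&\text{if }\kappa>0,
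\end{aligned}
$$

where $s(r)=\sinh(\kappa r)/r>0$ for $r>0$, and $s(0)=\kappa$. We read off two facts.

**(A)** For fixed $\|a\|$ and $\|b\|$, the distance $d(x,y)$ is strictly decreasing in $\langle a,b\rangle$. Hence, if $a,a'\in T_oH$ have the same norm, then

$$d(\exp_o a',y)\leqslant d(\exp_o a,y)\iff\langle a-a',\exp_o^{-1}y\rangle\leqslant 0 .$$

**(B)** The side opposite a right or obtuse angle is the longest. Precisely, if $\langle \exp_o^{-1}x,\exp_o^{-1}y\rangle\leqslant0$ and $x\neq o$, then $d(o,y)<d(x,y)$.

A vector field $X$ on $H$ is *monotone* if

$$\langle \exp_q^{-1}z,\;P_{q,z}^{-1}X(z)-X(q)\rangle\geqslant0\qquad\text{for all } q,z\in H,$$

where $P_{q,z}$ is parallel transport along the geodesic from $q$ to $z$. Let $S=\{z\in H: X(z)=0\}$ be its set of *singularities*. Putting $X(z)=0$ in the definition gives

$$\langle X(q),\exp_q^{-1}z\rangle\leqslant0\qquad\text{for all } q\in H,\ z\in S. \tag{2.1}$$

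## 3. Projections onto Half-spaces

For a tangent vector $v\in T_qH$, let

$$L_v=\{y\in H:\langle v,\exp_q^{-1}y\rangle\leqslant0\}.$$

LEMMA 3.1. *Every $p\notin L_v$ has a unique nearest point $m=\Pi_{L_v}(p)$ in $L_v$. This point depends continuously on the pair $(p,v)\in H\times TH$, subject to $p\notin L_v$, and*

$$d(m,y)<d(p,y)\qquad\text{for all } y\in L_v. \tag{3.1}$$

*Proof.* Put $a=\exp_q^{-1}p$, so that $\langle a,v\rangle>0$. Define the mirror image $p'$ of $p$, and the midpoint $m$ of $p$ and $p'$, by

$$a'=a-2\frac{\langle a,v\rangle}{\|v\|^2}\,v,\qquad p'=\exp_q a',\qquad m=\exp_p\big(\tfrac12\exp_p^{-1}p'\big).$$

These formulas are continuous in $(p,v)$. We have $\|a'\|=\|a\|$, and $a-a'$ is a positive multiple of $v$. In particular $p'\neq p$, so $m\neq p$. Also $\exp_m^{-1}p'=-\exp_m^{-1}p$. Applying (A) first at $q$ and then at $m$, we get

$$y\in L_v\iff d(p',y)\leqslant d(p,y)\iff\langle\exp_m^{-1}p,\exp_m^{-1}y\rangle\leqslant0 .$$

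The last condition holds for $y=m$, so $m\in L_v$. For $y\in L_v$, it allows us to apply (B) at $m$, which gives (3.1). If $y\neq m$, then (B) with $p$ and $y$ interchanged gives $d(p,m)<d(p,y)$. So $m$ is the unique nearest point. □

## 4. Extragradient Method

*From now on, $X$ is a continuous monotone vector field on $H$.*

### 4.1. STATEMENT OF THE ALGORITHM

Fix $\delta\in(0,1)$ and a sequence $\{\beta_k\}$ with $0<\beta^-\leqslant\beta_k\leqslant\beta^+<\infty$. For $p\in H$ and $t\geqslant0$, write

$$\gamma_p(t)=\exp_p(-tX(p)),\qquad \psi(p,t)=\langle\gamma_p'(t),X(\gamma_p(t))\rangle+\delta\|X(p)\|^2 .$$

The function $\psi$ is continuous, because $X$ and the geodesic flow are continuous. In this notation, procedure (7.1)–(7.7) of [6] is the following.

**The Algorithm**

1. Choose any $p_0\in H$.
2. Given $p_k$:

   (a) If $X(p_k)=0$, stop.

   (b) Let $t_k$ be the first of the numbers $t=\beta_k,\ \beta_k/2,\ \beta_k/4,\dots$ for which $\psi(p_k,t)\leqslant0$, and put $q_k=\gamma_{p_k}(t_k)$.

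   (c) Put $p_{k+1}=\Pi_{L_{X(q_k)}}(p_k)$.

### 4.2. CONVERGENCE ANALYSIS

The first lemma concerns step (b), and the second concerns step (c).

LEMMA 4.1. *If $X(p)\neq0$, there are a neighborhood $U$ of $p$ and a number $\tau>0$ such that, whenever $p_k\in U$, the search in step* (b) *terminates with $t_k\geqslant\tau$.*

*Proof.* We have $\psi(p,0)=-(1-\delta)\|X(p)\|^2<0$. By continuity, $\psi<0$ on $U\times[0,2\tau]$ for some neighborhood $U$ of $p$ and some $\tau\in(0,\beta^-]$. Since $\beta_k\geqslant\tau$, one of the numbers $2^{-l}\beta_k$, $l\geqslant 0$, lies in $[\tau,2\tau]$. If $p_k\in U$, the search stops at that number or earlier. □

Consider the set

$$\mathcal A=\{(p,t): X(p)\neq0,\ t>0,\ \psi(p,t)\leqslant0\}.$$

LEMMA 4.2. *The map $T(p,t)=\Pi_{L_{X(q)}}(p)$, where $q=\gamma_p(t)$, is well defined and continuous on $\mathcal A$, and*

$$d(T(p,t),z)<d(p,z)\qquad\text{for all }(p,t)\in\mathcal A,\ z\in S. \tag{4.1}$$

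*Proof.* Let $(p,t)\in\mathcal A$. Since $\exp_q^{-1}p=-t\gamma_p'(t)$, the inequality $\psi(p,t)\leqslant0$ gives

$$\langle X(q),\exp_q^{-1}p\rangle\geqslant t\delta\|X(p)\|^2>0 .$$

Thus $p\notin L_{X(q)}$, while $S\subset L_{X(q)}$ by (2.1). As $X(q)$ depends continuously on $(p,t)$, all the assertions follow from Lemma 3.1. □

We can now prove [6, Theorem 7.1].

THEOREM 4.1. *Let $X$ be a continuous monotone vector field on a finite-dimensional Hadamard manifold $H$ of constant curvature, and assume that $S\neq\emptyset$. Then the algorithm is well defined. It either stops at a point of $S$ or generates an infinite sequence converging to a point of $S$.*

*Proof.* The algorithm stops only at points of $S$. If $p_k\notin S$, then Lemma 4.1 with $p=p_k$ shows that $t_k$ exists. Hence $(p_k,t_k)\in\mathcal A$, and $p_{k+1}=T(p_k,t_k)$ is defined by Lemma 4.2.

Suppose that the sequence is infinite, and fix $z\in S$. By (4.1), $d(p_k,z)$ decreases to a limit $\rho$. In particular $\{p_k\}$ is bounded. Since $0<t_k\leqslant\beta^+$, some subsequence $(p_{k_j},t_{k_j})$ converges to a pair $(p,t)$. This pair satisfies $d(p,z)=\rho$ and $\psi(p,t)\leqslant0$.

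If $X(p)\neq0$, then $t>0$ by Lemma 4.1, so $(p,t)\in\mathcal A$. Lemma 4.2 then gives

$$\rho=\lim_{j\to\infty}d(p_{k_j+1},z)=\lim_{j\to\infty}d\big(T(p_{k_j},t_{k_j}),z\big)=d(T(p,t),z)<d(p,z)=\rho,$$

which is impossible. Therefore $p\in S$.

By (4.1) with $z=p$, the sequence $d(p_k,p)$ is decreasing. It tends to zero along a subsequence, so $p_k\to p$. □

## 5. Final Remarks

Monotonicity entered the proof only through (2.1). Theorem 4.1 therefore holds for every continuous field on $H$ that has a singularity and satisfies (2.1). This includes continuous pseudomonotone fields with a singularity; compare [11].

Constant curvature is what provides (A). Our argument thus covers the whole of [6, Theorem 7.1], but not the extension to Hadamard surfaces of variable curvature that is mentioned in the closing section of [6]. Like the original theorem, it asserts no rate of convergence.
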